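\documentclass{article}

\usepackage{fullpage,natbib,hyperref}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\mP}{\mathcal P}
\newcommand{\mS}{\mathcal S}
\newcommand{\dom}{\mathbf{dom}}
\newcommand{\conv}{\mathbf{conv}}
\newcommand{\supp}{\mathbf{supp}}
\newcommand{\gap}{\mathbf{gap}}
\newcommand{\sign}{\mathbf{sign}}
\newcommand{\minimize}[1]{\underset{#1}{\mathrm{minimize}}}
\newcommand{\argmin}[1]{\underset{#1}{\mathrm{argmin}}}

\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for the\\ Generalized Conditional Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized conditional gradient method (gCGM) replaces the constraint of the Frank--Wolfe method by a penalty, so its iterates are no longer confined to a compact set. Sun and Bach showed that, if the penalty grows at least quadratically, the objective error and the smallest duality gap still decay as $O(1/t)$ with step sizes $2/(t+1)$. We give a short, elementary proof of their theorem under the same hypotheses. Applying the smoothness inequality at one fixed trial step bounds the squared length of the search direction by the current objective value. A single telescoping sum then gives both rates at once. The safe screening rule and its $O(1/\delta^2)$ support identification bound are also recovered.
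\end{abstract}

\section{Introduction}

The generalized conditional gradient method (gCGM) solves convex problems of the form
\begin{equation}
\minimize{x\in\R^d}\quad g(x):=f(x)+h(x)
\label{eq:main}
\end{equation}
by linearizing the smooth loss $f$ and leaving the penalty $h$ intact. From an arbitrary $x^{(1)}\in\R^d$, it computes
\begin{eqnarray}
s^{(t)} &\in& \argmin{s\in\R^d}\;\nabla f(x^{(t)})^Ts+h(s),\label{eq:oracle}\\
x^{(t+1)} &=& x^{(t)}+\theta^{(t)}(s^{(t)}-x^{(t)}),\qquad \theta^{(t)}=\frac{2}{t+1}.\label{eq:update}
\end{eqnarray}
The usual analysis rests on a bound for $\|s^{(t)}-x^{(t)}\|$. When $h$ is the indicator of a compact set, the diameter supplies one. For a general penalty there is no diameter, and since the step sizes are fixed in advance, the objective may increase. A large iterate can produce a large gradient, hence a large $s^{(t)}$, hence a still larger iterate. \citet[Theorem 1]{sun2020} showed that quadratic growth of $h$ is nevertheless enough for an $O(1/t)$ rate, and used this rate to bound the time needed to identify a sparse support. This note gives a simpler proof of that theorem.

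\subsection{Related work}

\paragraph{Conditional gradient methods.}
The constrained method is due to \citet{frank1956}, and the penalized form to \citet{mine1981} and \citet{bredies2009}. Rates for the latter are typically obtained with a bounded domain or bounded iterates \citep{bach2015,nesterov2018}, or with steps that keep the iterates in a sublevel set \citep{yu2017}. \citet{pena2023} replaces the diameter by growth conditions that compare the curvature term with powers of the gap or of the objective error, and \citet{zhao2026} derives gap rates for line-search variants under one of these conditions.

\paragraph{Unbounded iterates.}
The closest work is \citet{sun2020}. Their proof bounds $s^{(t)}$ through the derivative of a conjugate function and a bound on the gradient error. It then expands $x^{(t)}$ in terms of all earlier $s^{(u)}$, which gives a recursion involving an average of the square roots of all past errors. Strong induction yields the objective rate, and a separate argument by contradiction, adapted from \citet{jaggi2013}, yields the gap rate. Their later paper \citep{sun2022} adds reweighted penalties and keeps the induction and the separate gap argument. We know of no other proof under these hypotheses.

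\paragraph{Proof techniques.}
Our ingredients have precedents. Evaluating a nonnegative smooth function at a trial point is the standard way to bound its gradient by its value \citep[see, e.g.,][]{srebro2010}. For subgradient methods, \citet{grimmer2019} and \citet{grimmerli2023} assume that the squared subgradient norm is bounded by an affine function of the objective error, and absorb that error once the steps are small. Lemma~\ref{lem:direction} proves a bound of this type for gCGM. Weighted sums of one-step inequalities are common in Frank--Wolfe analysis \citep{lacoste2013,freund2016,nesterov2018}, and \citet{wirth2023} also give up part of the contraction exponent to absorb a curvature term that depends on the gap.

\subsection{Contributions}
The theorems below are those of \citet{sun2020}. Our contribution is the convergence proof, which has two steps after a normalization of $f$ and $h$.
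\begin{itemize}
\item We bound $\|s-x\|^2$ by a constant times $g(x)$, at \emph{every} feasible point $x$. The argument involves no conjugate function, dual norm, gradient error or past iterate.
\item We sum the resulting one-step inequality with weights $t^{3/2}$. This gives the objective rate and the gap rate together, without first showing that the iterates are bounded.
\end{itemize}
Appendices \ref{app:prelim} and \ref{app:convergence} contain the entire convergence proof. Appendix~\ref{app:screening} derives the screening results, mostly along the original lines, and Appendix~\ref{app:example} explains a misprint in the original statement.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Gauge penalties and smoothness}
Let $\mP_0\subset\R^d$ be a finite set of atoms and $\mP=\conv(\mP_0)$. The associated gauge and support function are
\begin{equation}
\kappa_\mP(x)=\min_{c_p\geq0}\Big\{\sum_{p\in\mP_0}c_p:\sum_{p\in\mP_0}c_p\,p=x\Big\},
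\qquad \sigma_\mP(z)=\max_{p\in\mP_0}z^Tp,
\label{eq:gauge}
\end{equation}
with $\kappa_\mP(x)=+\infty$ if no decomposition exists. Given a minimizing decomposition, $\supp_\mP(x)$ is the set of atoms with $c_p>0$. Let $\widetilde\mP=\mP\cup-\mP$, and write $\|x\|:=\kappa_{\widetilde\mP}(x)$ for the gauge with atoms $\mP_0\cup-\mP_0$. It is a norm on the span $V$ of $\mP_0$, and $\|x\|\leq\kappa_\mP(x)$. The penalty is $h(x)=\phi(\kappa_\mP(x))$, where $\phi(+\infty)=+\infty$.

\begin{assumption}[Quadratic growth]
\label{ass:phi}
The function $\phi:\R_+\to\R_+\cup\{+\infty\}$ is closed, convex, nondecreasing and finite at $0$. There are constants $\mu_\phi>0$ and $\phi_0$ with $\phi(\xi)\geq\mu_\phi\xi^2-\phi_0$ for all $\xi\geq0$.
\end{assumption}

\begin{assumption}[Smoothness with respect to $\widetilde\mP$]
\label{ass:f}
The loss $f:\R^d\to\R$ is convex and differentiable, and for some $L>0$,
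\begin{equation}
f(y)\leq f(x)+\nabla f(x)^T(y-x)+\frac L2\|y-x\|^2\qquad\text{for all }x,y.
\label{eq:smooth}
\end{equation}
\end{assumption}

These assumptions cover the setting of \citet{sun2020}. Closedness is automatic for finite $\phi$, and allowing the value $+\infty$ admits their barrier and indicator examples. Their further condition that the slopes of $\phi$ be unbounded will not be used.

The penalty $h$ is closed, proper and convex, $\dom\,h\subseteq V$, and $h\geq\mu_\phi\|\cdot\|^2-\phi_0$. Since $f$ has an affine minorant, both \eqref{eq:main} and \eqref{eq:oracle} are coercive and have solutions. We fix any solution $x^*$ of \eqref{eq:main} and set $g^*=g(x^*)$. Ties in \eqref{eq:oracle} may be broken arbitrarily.

\subsection{Duality}
The Fenchel duality gap of a pair $(x,z)$ is $g(x)+f^*(-z)+h^*(z)$. We write $\gap(x)$ for its value at $z=-\nabla f(x)$. Because $f(x)+f^*(\nabla f(x))=\nabla f(x)^Tx$,
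\begin{equation}
\gap(x)=\max_{y}\;\big\{\nabla f(x)^T(x-y)+h(x)-h(y)\big\},
\label{eq:gap}
\end{equation}
and the maximizers are the solutions of subproblem \eqref{eq:oracle} at $x$. Taking $y=x^*$ and using convexity of $f$ gives
\begin{equation}
0\leq g(x)-g^*\leq\gap(x).
\label{eq:weak}
\end{equation}

\subsection{Invariance}
The method is unaffected when an affine function is moved from the loss to the penalty. This allows a convenient normalization.

\begin{property}[Normalization]
\label{prop:normal}
Let $\mu=\min\{\mu_\phi/2,L\}$. There are an affine function $\ell$ and a constant $c$ such that, after replacing $(f,h)$ by $(f-\ell,\,h+\ell+c)$,
\begin{equation}
f\geq0\qquad\text{and}\qquad h\geq\mu\|\cdot\|^2.
\label{eq:normal}
\end{equation}
The replacement preserves convexity, inequality \eqref{eq:smooth}, the iterates, the objective error and the gap.
\end{property}

\section{Main results}
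\label{sec:main}

If $s$ is far from $x$, quadratic growth forces $h(x)$ or $h(s)$ to be large. The subproblem accepts a large increase in the penalty only if $f$ falls steeply from $x$ toward $s$, and a nonnegative smooth function can fall steeply only where it is large. In either case $g(x)$ is large. The following lemma makes this precise.

\begin{lemma}[Objective bounds direction]
\label{lem:direction}
Suppose that \eqref{eq:smooth} and \eqref{eq:normal} hold with $0<\mu\leq L$. If $x\in\dom\,h$ and $s$ solves subproblem \eqref{eq:oracle} at $x$, then
\[
\frac L2\|s-x\|^2\leq K\,g(x),\qquad K:=(2L/\mu)^2.
\]
\end{lemma}

This estimate takes the place of the diameter bound.

\begin{theorem}[Convergence]
\label{th:convergence}
Under Assumptions \ref{ass:phi} and \ref{ass:f}, from any starting point, the iterates \eqref{eq:oracle}--\eqref{eq:update} satisfy
\[
g(x^{(t)})-g(x^*)=O(1/t)\qquad\text{and}\qquad\min_{i\leq t}\gap(x^{(i)})=O(1/t).
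\]
\end{theorem}

\begin{remark}[The statement]
In \citet[Theorem 1]{sun2020} the first bound is printed with $f$ in place of $g$. Their proof concerns $g$, and \citet{sun2022} state the bound for the full objective. The bound for $f$ alone is false, even when $x^*$ is unique; see Appendix~\ref{app:example}.
\end{remark}

\begin{remark}[Generality]
The proof uses only that $h$ is closed, proper and convex, with a quadratic lower bound in a norm for which $f$ is smooth. It therefore also covers compact infinite sets of atoms, such as the one that defines the nuclear norm.
\end{remark}

For the screening results, define the \emph{slack} of an atom $p\in\mP_0$ at $x$ by
\begin{equation}
d_p(x):=\sigma_\mP(-\nabla f(x))+p^T\nabla f(x)=\max_{q\in\mP_0}\nabla f(x)^T(p-q)\;\geq0,
\label{eq:slack}
\end{equation}
where $f$ is the original loss, before normalization.

\begin{theorem}[Dual screening]
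\label{th:screening}
Under Assumptions \ref{ass:phi} and \ref{ass:f}, an atom $p$ that satisfies $d_p(x)>2\sqrt{L\,\gap(x)}$ at some point $x$ does not belong to $\supp_\mP(x^*)$.
\end{theorem}

Let $\mS^{(t)}$ be the set of atoms that this test has not removed at any of $x^{(1)},\dots,x^{(t)}$, and let $\delta=\min\{d_p(x^*):p\in\mP_0\setminus\supp_\mP(x^*)\}$.

\begin{theorem}[Support identification]
\label{th:support}
Under Assumptions \ref{ass:phi} and \ref{ass:f}, $\mS^{(t)}=\supp_\mP(x^*)$ as soon as
\[
\min_{i\leq t}\gap(x^{(i)})<\frac{\delta^2}{16L}.
\]
If $\delta>0$, this takes $O(1/\delta^2)$ iterations.
\end{theorem}

\section{Conclusion}
The convergence of gCGM with a quadratically growing penalty follows from using the smoothness inequality twice along the same segment. At a fixed trial step it bounds the length of the segment, and at the actual step it measures progress. Once the step size is small, the gap absorbs the part of the curvature term that could be unbounded, and one weighted sum gives both rates.

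\begin{appendices}

\section{Proofs from Section \ref{sec:prelim}}
\label{app:prelim}

\begin{proof}[Proof of Property \ref{prop:normal}]
Take $\ell(x)=f(0)+\nabla f(0)^Tx$, so that $f-\ell\geq0$ by convexity. On $V$,
\[
h+\ell-\mu\|\cdot\|^2\;\geq\;\frac{\mu_\phi}{2}\|\cdot\|^2+\ell-\phi_0,
\]
and the right side is bounded below by some constant $-c$. Outside $V$ we have $h=+\infty$. This gives \eqref{eq:normal}. Affine terms affect neither convexity nor \eqref{eq:smooth}. The objectives in \eqref{eq:main} and \eqref{eq:oracle} change only by constants, and $\ell$ and $c$ cancel in \eqref{eq:gap}.
\end{proof}

\section{Proofs from Section \ref{sec:main}}

\subsection{Convergence}
\label{app:convergence}

\begin{proof}[Proof of Lemma \ref{lem:direction}]
Put $Q=\frac L2\|s-x\|^2$ and $\epsilon=\mu/(2L)\leq1/2$. By \eqref{eq:normal} and the triangle inequality, $h(x)+h(s)\geq\frac\mu2\|s-x\|^2=2\epsilon Q$. Since $s$ is at least as good as $x$ in the subproblem,
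\[
\nabla f(x)^T(s-x)\;\leq\;h(x)-h(s)\;\leq\;2h(x)-2\epsilon Q.
\]
Smoothness at the trial step $\epsilon$ now gives
\[
0\;\leq\;f(x+\epsilon(s-x))\;\leq\;f(x)+\epsilon\big(2h(x)-2\epsilon Q\big)+\epsilon^2Q\;\leq\;g(x)-\epsilon^2Q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:convergence}]
Normalize as in Property~\ref{prop:normal}, so that in particular $g^*\geq0$. Write $\Delta_t=g(x^{(t)})-g^*$ and $G_t=\gap(x^{(t)})$. Since $\theta^{(1)}=1$ and $\dom\,h$ is convex, $x^{(t)}\in\dom\,h$ for $t\geq2$. For these $t$ we have $0\leq\Delta_t\leq G_t<\infty$ by \eqref{eq:weak}.

Smoothness of $f$ and convexity of $h$, followed by \eqref{eq:gap} and Lemma~\ref{lem:direction}, give
\begin{equation}
\Delta_{t+1}\leq\Delta_t-\theta^{(t)}G_t+(\theta^{(t)})^2K\,g(x^{(t)}).
\label{eq:onestep}
\end{equation}
Here $g(x^{(t)})\leq g^*+G_t$. For $t\geq t_0:=\lceil16K\rceil$ we also have $K\theta^{(t)}\leq1/8$, and so
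\[
\Delta_{t+1}\leq\Delta_t-\frac{7}{4(t+1)}\,G_t+\frac{4Kg^*}{(t+1)^2}.
\]
Multiply by $(t+1)^{3/2}$, and use $(t+1)^{3/2}\leq t^{3/2}+\frac32\sqrt{t+1}$ together with $0\leq\Delta_t\leq G_t$:
\[
(t+1)^{3/2}\Delta_{t+1}+\frac14\sqrt{t+1}\;G_t\;\leq\;t^{3/2}\Delta_t+\frac{4Kg^*}{\sqrt{t+1}}.
\]
Summing over $t_0\leq t<T$ yields
\begin{equation}
T^{3/2}\Delta_T+\frac14\sum_{t=t_0}^{T-1}\sqrt{t+1}\;G_t\;\leq\;t_0^{3/2}\Delta_{t_0}+8Kg^*\sqrt T\;=\;O(\sqrt T).
\label{eq:sum}
\end{equation}
Both terms on the left are nonnegative, and $\sum_{t=t_0}^{T-1}\sqrt{t+1}\geq\frac23(T^{3/2}-t_0^{3/2})$. Hence $\Delta_T$ and $\min_{t\leq T}G_t$ are both $O(1/T)$.
\end{proof}

\begin{remark}[Constants]
The proof needs only that $\Delta_{t_0}$ is finite, but an explicit bound is available. Dropping the gap from \eqref{eq:onestep} and using Euler's product for $\sinh$, the normalized objective satisfies
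\[
g(x^{(t)})\leq g(x^{(2)})\prod_{k\geq1}\Big(1+\frac{4K}{k^2}\Big)\leq e^{4\pi L/\mu}\,g(x^{(2)})\qquad(t\geq2).
\]
This bounds $\Delta_{t_0}$ in \eqref{eq:sum}. Since $g\geq\mu\|\cdot\|^2$, it also shows that the iterates are bounded.
\end{remark}

\begin{remark}[The exponent]
Any exponent strictly between $1$ and $2$ could replace $3/2$. More generally, the same computation handles steps $\alpha/(t+\beta)$ with $\alpha>1$, using an exponent in $(1,\alpha)$, once the steps are at most $1$ and the iterates are feasible. This includes the rule $4/(t+2)$ that appears in the appendix of \citet{sun2020}.
\end{remark}

\subsection{Screening}
\label{app:screening}

Here $f$ and $h=\phi\circ\kappa_\mP$ are the original functions. The next lemma follows the argument of \citet{sun2020}, with the standard cocoercivity step written out.

\begin{lemma}[Gap bounds slack error]
\label{lem:slack}
For every $x$ and every $p\in\mP_0$, $\;|d_p(x)-d_p(x^*)|\leq2\sqrt{L\,\gap(x)}$.
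\end{lemma}

\begin{proof}
Let $w=\nabla f(x)-\nabla f(x^*)$ and $r=\max_{q\in\mP_0}|w^Tq|$. By \eqref{eq:slack}, $|d_p(x)-d_p(x^*)|\leq2r$. Choose $q\in\mP_0\cup-\mP_0$ with $w^Tq=r$ and put $v=(r/L)q$, so that $\|v\|\leq r/L$. Convexity and smoothness give
\begin{align*}
f(x^*)+\nabla f(x^*)^T(x-v-x^*)&\leq f(x-v)\leq f(x)-\nabla f(x)^Tv+r^2/(2L),\\
f(x)+\nabla f(x)^T(x^*+v-x)&\leq f(x^*+v)\leq f(x^*)+\nabla f(x^*)^Tv+r^2/(2L).
\end{align*}
Adding these, $w^T(x-x^*)\geq2w^Tv-r^2/L=r^2/L$. Optimality of $x^*$ gives $h(x)-h(x^*)\geq-\nabla f(x^*)^T(x-x^*)$. Taking $y=x^*$ in \eqref{eq:gap} therefore shows that $\gap(x)\geq w^T(x-x^*)\geq r^2/L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:screening}]
Let $p\in\supp_\mP(x^*)$ have coefficient $c_p>0$, and let $q\in\mP_0$. Moving weight $\tau\in(0,c_p]$ from $p$ to $q$ in \eqref{eq:gauge} shows that $h(x^*+\tau(q-p))\leq h(x^*)$. By optimality, $f(x^*+\tau(q-p))\geq f(x^*)$, and letting $\tau\to0$ gives $\nabla f(x^*)^T(p-q)\leq0$. Thus $d_p(x^*)=0$, and Lemma~\ref{lem:slack} gives $d_p(x)\leq2\sqrt{L\,\gap(x)}$ for all $x$.
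\end{proof}

\begin{proof}[Proof of Theorem \ref{th:support}]
Choose $i\leq t$ with $\eta:=\sqrt{L\,\gap(x^{(i)})}<\delta/4$. By Lemma~\ref{lem:slack}, each atom outside the support has $d_p(x^{(i)})\geq\delta-2\eta>2\eta$, and is removed. By Theorem~\ref{th:screening}, no atom of the support is removed. The iteration count follows from Theorem~\ref{th:convergence}.
\end{proof}

\section{The rate fails for the loss alone}
\label{app:example}

This example is not used in the proofs above. It shows that Theorem~\ref{th:convergence} must be stated for $g$ rather than $f$.

In $\R^2$, take $\mP_0=\{e_1,e_2\}$ and $\phi(\xi)=\max\{\xi,\xi^3\}$. Use the affine coordinates $a=2x_1+x_2-1$ and $b=1-x_2$, in which $0$, $e_1$, $e_2$ become $(-1,1)$, $(1,1)$, $(0,0)$. Set
\[
f(x)=-x_1-x_2+\frac{a^2}{2}+\psi(b),\qquad\psi(b)=\int_0^b\frac{u^3}{1+u^2}\,du.
\]
Both assumptions hold, since $\phi(\xi)\geq\xi^2$ and $0\leq\psi''\leq2$. We have $g\geq a^2/2+\psi(b)$ and $g(e_2)=0$, so $x^*=e_2$ is the unique minimizer. Moreover,
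\begin{equation}
f(x)-f(x^*)\geq1-x_1-x_2=(b-a)/2.
\label{eq:example}
\end{equation}

For $x$ in the triangle $\conv\{0,e_1,e_2\}$, both entries of $-\nabla f(x)=(1-2a,\,1-a+\psi'(b))$ are at most $3$, whereas $\phi'(\xi)>3$ for $\xi>1$. The solutions of \eqref{eq:oracle} therefore lie in this triangle, where the subproblem is to minimize $2as_1+(a-\psi'(b))s_2$. If $|a|>\psi'(b)$, the solution is the vertex with coordinates $(-\sign\,a,1)$. Otherwise $e_2$ is a solution, and we select it.

Start at $x^{(1)}=0$, let $(a_t,b_t)$ be the coordinates of $x^{(t)}$, and put $A_t=t(t-1)a_t/2$. Then $A_2=1$, and by \eqref{eq:update}, $A_{t+1}$ equals either $A_t$ or $A_t-t\,\sign\,A_t$. By induction $1\leq|A_t|\leq t-1$, so
\[
2/t^2\leq|a_t|\leq2/t\qquad(t\geq2).
\]
Suppose that $f(x^{(t)})-f(x^*)\leq C/t$ for all large $t$. Then \eqref{eq:example} gives $0\leq b_t\leq(2C+2)/t$, so eventually $\psi'(b_t)\leq b_t^3<|a_t|$. From then on every $s^{(t)}$ has $b$-coordinate $1$, which forces $b_t\to1$. This is a contradiction.

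\end{appendices}

\end{document}
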